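# Quantum Codes of Fixed Distance Approach the Singleton Bound up to Length $D^2$ in Every Large Local Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber and Grassl showed that a quantum maximum distance separable (QMDS) code of local dimension $D$ and distance $d\ge3$ has length $n\le D^2+d-2$. Their bound holds for every $D$, while the known constructions of comparable length need $D$ to be a prime power. We show that the threshold $D^2$ is sharp for arbitrary $D$ if a factor $1-o(1)$ may be lost in the dimension of the code. Precisely, fix $d\ge3$, let $D\to\infty$ through any sequence of integers, and let $n\ge 2d-1$. Codes of dimension $(1-o(1))D^{n-2d+2}$ then exist if and only if $n\le(1+o(1))D^2$. When $n/\log D\to\infty$ they can be taken pure, which determines the asymptotic dimension of the largest $(d-1)$-uniform subspace in this range. The codes correct errors exactly, but are not claimed to be QMDS. We also prove that the shadow inequalities exclude no QMDS parameters for $D\ge6$.

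## 1 Introduction

A quantum code of distance $d$ on $n$ systems with $D$ levels each has dimension

$$K\le D^{\,n-2d+2}. \tag{1}$$

This is the quantum Singleton bound [2], and codes that meet it are called QMDS. The bound also limits multipartite entanglement. A subspace is *$r$-uniform* if each of its unit vectors has maximally mixed marginals on every $r$ parties, and such subspaces are the pure codes of distance $r+1$.

Huber and Grassl [1] asked how large an $r$-uniform subspace can be. They proved that for $d\ge3$, equality in Eq. (1) requires

$$n\le D^2+d-2. \tag{2}$$

For $D\le5$ they obtained further restrictions from the shadow inequalities. Pandya recently excluded equality in Eq. (2) when $K=1$ and $D>2$ [6].

For prime powers $D$ and fixed $d$, little room is left. Stabilizer QMDS codes of length $D^2+1$ exist for $d\le D+1$, $d\ne D$ [4], and McGuire has reached much larger distances in non-prime dimensions [5].

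The situation for other $D$ is very different. Tensor products of codes are limited by the smallest prime-power factor of $D$. For instance, if $D\equiv2 \pmod 4$, a stabilizer QMDS code with $d\ge3$ has $n\le6$. Constructions beyond products are known for small numbers of parties [7, 8], and Keevash's theorem [9] settles each fixed length once $D$ is large enough (see [8]). One can also embed a code of smaller prime-power dimension $p$ into $(\mathbb C^D)^{\otimes n}$. The result is impure and reaches only the fraction $(p/D)^{n-2d+2}$ of Eq. (1), which is exponentially small in $n/D$ for fixed $d$. It is therefore conceivable that much stronger bounds than those of [1] hold in a dimension such as twice a prime.

In this article we limit how strong such bounds can be. For fixed $d$, every sufficiently large integer $D$, and $D^{1/3}\le n\le D^2$, we construct pure codes with

$$K\ge\Big(1-O\big(D^{-1/6}\sqrt{\log D}\big)\Big)\,D^{\,n-2d+2}. \tag{3}$$

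Theorem 4 gives the general statement, which also covers other lengths and slowly growing distances. Together with an upper bound, it shows that for fixed $d\ge3$ the Singleton bound is asymptotically attainable exactly up to length $(1+o(1))D^2$ (Theorem 6). Any improvement of Eq. (2) at fixed distance must therefore detect the vanishing relative loss in Eq. (3). To our knowledge, codes with these parameters were not previously known for general $D$.

The classical analogue of Eq. (3) is easy. One takes a Reed–Solomon code over a slightly larger field and keeps those words of a suitable coset that use only permitted symbols. This fails for pure quantum codes, since every code vector has full-rank marginals and so none survives the restriction.

We instead superpose many locally rotated copies of the input, with the rotations chosen by a Reed–Solomon code over a prime field of order close to $D^2$. No self-orthogonality is required. The main task is to keep the copies from interfering while discarding almost none of the input space.

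Several ingredients have precedents. Averaging local unitaries along an orthogonal array is familiar from dynamical decoupling [10]. Superpositions of branches that no error can connect appear in [11] and [8]. Smolin, Smith and Wehner separate two branches by discarding the boundary layer of a half-cube [12]. Our packing lemma adapts the level-set method of Kindler, O'Donnell, Rao and Wigderson [13] and of Alon and Klartag [14].

Section 2 fixes notation. Sections 3, 4 and 5 supply the three parts of the construction, which are assembled in Section 6. Section 7 locates the threshold, Section 8 treats the shadow inequalities, and Section 9 concludes. The appendix proves the upper bound that we use.

## 2 Codes and uniform subspaces

An *error* is a tensor product $E=e_1\otimes\dots\otimes e_n$ of operators on $\mathbb C^D$. Its weight is the number of factors that differ from the identity. A $K$-dimensional subspace of $(\mathbb C^D)^{\otimes n}$ is an $((n,K,d))_D$ code if

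$$\langle\psi|E|\psi'\rangle=c(E)\,\langle\psi|\psi'\rangle$$

for all its vectors $\psi,\psi'$ and all errors of weight less than $d$. The code is *pure* if $c(E)=\operatorname{tr}(E)/D^n$, and codes with $K=1$ are required to be pure. Pure codes of distance $d$ coincide with $(d-1)$-uniform subspaces [1, Observation 1].

We write $K(n,d,D)$ for the largest dimension of a code, and $K_{\rm pure}(n,d,D)$ for that of a pure code. Throughout, $t=d-1$, logarithms are natural, and $X|x\rangle=|x+1\rangle$ is the cyclic shift on the basis labelled by $\mathbb Z_D$.

We use one fact about primes: for all large $x$, the interval $[x-x^{0.525},x]$ contains a prime [15].

## 3 Codes from twirls

The following criterion separates the construction into two tasks.

**Lemma 1.** *Let $(U_\omega)_{\omega\in\Omega}$ be a finite family of unitaries on $(\mathbb C^D)^{\otimes n}$, and let $\mathcal L$ be a nonzero subspace. Suppose that every error $E$ of weight at most $t$ satisfies*

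1. $\displaystyle\frac1{|\Omega|}\sum_{\omega}U_\omega^\dagger EU_\omega=\frac{\operatorname{tr}E}{D^n}\,\mathbb 1$;
2. $\langle\phi|U_\omega^\dagger EU_{\omega'}|\phi'\rangle=0$ *for all $\phi,\phi'\in\mathcal L$ and all $\omega\ne\omega'$.*

*Then there is a pure $((n,\dim\mathcal L,t+1))_D$ code.*

*Proof.* Put $V=|\Omega|^{-1/2}\sum_\omega U_\omega$. For $\phi,\phi'\in\mathcal L$, condition 2 removes the cross terms from $\langle\phi|V^\dagger EV|\phi'\rangle$. By condition 1, the remaining terms add up to $\operatorname{tr}(E)D^{-n}\langle\phi|\phi'\rangle$. The choice $E=\mathbb 1$ shows that $V$ is an isometry on $\mathcal L$. Hence $V\mathcal L$ is the required code. ∎

Condition 2 makes the spaces $U_\omega\mathcal L$ mutually orthogonal, so $\dim\mathcal L\le D^n/|\Omega|$. We shall come close to equality, with $|\Omega|$ close to $D^{2t}$.

## 4 Twirls built from shifts

Call a family $W_0,\dots,W_{P-1}$ of unitaries on $\mathbb C^D$ a *twirl* if

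$$\frac1P\sum_\xi W_\xi^\dagger eW_\xi=\frac{\operatorname{tr}e}{D}\,\mathbb 1\qquad\text{for all operators } e.$$

The $D^2$ generalized Pauli operators form a twirl, and each of them is a shift times a diagonal unitary. We need a twirl of prime size with the same property. This cannot hold for all its members unless $D$ divides $P$, but it can hold for nearly all of them.

Call the index $\xi$ *regular* if

$$W_\xi=X^{\lfloor D\xi/P\rfloor}Z\qquad\text{for some diagonal unitary } Z.$$

**Lemma 2.** *For all sufficiently large $D$ and every integer $P\ge D^2+5D^{9/5}$, there is a twirl of size $P$ in which at most $D^{-2/5}P$ indices are not regular.*

*Proof.* Let $h=2^\nu$ satisfy $D^{2/5}\le h<2D^{2/5}$, and put

$$J=\Big\lceil\frac D{h-1}\Big\rceil,\qquad N=\Big\lceil\frac P{hD}\Big\rceil,\qquad r=P-(h-1)ND.$$

From $P\le hND<P+hD$ we get $(N-h)D<r\le ND$. For large $D$,

$$h(J+h)\le D+\frac D{h-1}+h+h^2\le D+5D^{4/5}\le hN,$$

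so $J\le N-h$. Consequently $JD\le r\le ND$. Setting $\tau=r/(ND)\in(0,1]$, we have $P=(h-1+\tau)ND$.

*Phases with prescribed overlap.* Choose $\theta$ with $\frac h2(1+\cos\theta)=1-\tau$. For nonzero $a,y\in\mathbb F_2^\nu$, let $g_y(a)=e^{i\theta}$ if $a\cdot y=1$, and $g_y(a)=1$ otherwise. Distinct nonzero vectors $a,a'$ are linearly independent. The pair $(a\cdot y,a'\cdot y)$ therefore takes each value $h/4$ times as $y$ runs over $\mathbb F_2^\nu$. Omitting $y=0$ gives

$$\sum_{y\ne0}\overline{g_y(a)}\,g_y(a')=\frac h4(2+2\cos\theta)-1=-\tau. \tag{4}$$

*The regular unitaries.* Label the elements $x\in\mathbb Z_D$ injectively by pairs $(j(x),a(x))$, where $0\le j(x)<J$ and $a(x)\in\mathbb F_2^\nu\setminus\{0\}$. Let $B_j$ project onto the span of the $|x\rangle$ with $j(x)=j$. Define $(h-1)N$ diagonal unitaries by

$$Z_{y,c}|x\rangle=g_y(a(x))\,e^{2\pi i\,c\,j(x)/N}|x\rangle,\qquad y\neq0,\quad c\in\mathbb Z_N.$$

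Since $J\le N$, summing over $c$ removes all matrix entries with $j(x)\ne j(x')$. Together with Eq. (4), this shows for every matrix $M$ that

$$\sum_{y,c}Z_{y,c}^\dagger MZ_{y,c}=N(h-1+\tau)\operatorname{diag}(M)-N\tau\sum_jB_jMB_j,$$

where $\operatorname{diag}(M)$ is the diagonal part of $M$.

Let $F_0,\dots,F_{D-1}$ be the eigenprojectors of $X$, and take

$$M=\sum_{z\in\mathbb Z_D}X^{-z}eX^z=D\sum_bF_beF_b.$$

Its diagonal part is $\operatorname{tr}(e)\mathbb 1$. Hence

$$\sum_{z,y,c}(X^zZ_{y,c})^\dagger\,e\,(X^zZ_{y,c})=\frac PD\operatorname{tr}(e)\,\mathbb 1-r\sum_{b,j}B_jF_b\,e\,F_bB_j. \tag{5}$$

*The remaining unitaries.* For $c\in\mathbb Z_r$, let

$$R_c=\Big(\sum_be^{2\pi i\,cJb/r}F_b\Big)\Big(\sum_je^{2\pi i\,cj/r}B_j\Big).$$

Both factors are unitary. The numbers $Jb+j$ are distinct modulo $r$, because $JD\le r$. Therefore

$$\sum_cR_c^\dagger eR_c=r\sum_{b,j}B_jF_b\,e\,F_bB_j,$$

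which cancels the last term of Eq. (5). The operators $X^zZ_{y,c}$ and $R_c$ thus form a twirl of size $(h-1)ND+r=P$.

It remains to number them. For each $z$, at least $\lfloor P/D\rfloor\ge(h-1)N$ indices $\xi$ satisfy $\lfloor D\xi/P\rfloor=z$. Assign the operators $X^zZ_{y,c}$ to such indices, and the $R_c$ to the $r$ indices left over. Finally,

$$\frac rP=\frac{\tau}{h-1+\tau}\le\frac1h\le D^{-2/5}.\qquad∎$$

## 5 A packing lemma

The shifts modulo $D$ in Lemma 2 approximate rotations of a circle by multiples of $1/P$. We now pack the translates of a set under a group of such rotations, leaving a margin for errors.

Let $G=\big(\frac1{DP}\mathbb Z/\mathbb Z\big)^m$, where $m\le D/4$, and let $\mu$ be its uniform probability measure. Fix an integer $s\ge0$ and a nontrivial subgroup $\Gamma\subseteq G$.

Two points of $G$ are *close* if all but at most $s$ of their coordinates differ by at most $1/D$ on the circle. A set $A\subseteq G$ is *separated* if $y+\gamma$ is never close to $y'$, for $y,y'\in A$ and $\gamma\in\Gamma\setminus\{0\}$. Translates of separated sets are separated.

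**Lemma 3.** *Let $0<\delta\le1/2$, and put*

$$\eta=\sum_{\gamma\in\Gamma\setminus\{0\}}\ \prod_{i=1}^m\frac{2+\delta^2\cos2\pi\gamma_i}{2+\delta^2}.$$

*There is a separated set $A$ with*

$$\mu(A)\ge\frac{e^{-8\delta(s+1)}-\eta}{|\Gamma|}.$$

*Proof.* Define

$$f(y)=\prod_{i=1}^m\frac{(1+\delta\cos2\pi y_i)^2}{1+\delta^2/2}.$$

In one coordinate, the mean of $(1+\delta\cos2\pi y_i)(1+\delta\cos2\pi(y_i+\gamma_i))$ is $1+\frac{\delta^2}2\cos2\pi\gamma_i$. Thus, with expectations taken over $y\in G$,

$$\mathbb E f=1,\qquad\sum_{\gamma\ne0}\mathbb E\sqrt{f(y)f(y+\gamma)}=\eta.$$

The function $2\log(1+\delta\cos2\pi x)$ varies by at most $8\delta$, and its derivative is at most $8\pi\delta$ in absolute value. Since $\pi m/D\le1$, close points satisfy

$$f(y)\le\Lambda f(y'),\qquad\Lambda=e^{8\delta(s+1)}. \tag{6}$$

For $u>0$, set

$$Y_u=\Big\{y:\ \Lambda\max_{\gamma\ne0}f(y+\gamma)\le u<f(y)\Big\},\qquad Y_u^+=\{y:\ u<\Lambda f(y)\}.$$

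By Eq. (6), the set $Y_u$ is separated, and $Y_u^+$ contains every point that is close to a point of $Y_u$.

Let $A$ be a separated set of maximal size. For each $z\in G$, the disjoint union

$$\big(A\setminus(Y_u^++\Gamma+z)\big)\ \cup\ (Y_u+z)$$

is also separated. Indeed, each part is separated, and every point with a $\Gamma$-translate close to the second part has been removed from the first. Maximality gives $\mu(Y_u)\le\mu\big(A\cap(Y_u^++\Gamma+z)\big)$. Averaging over $z$, we obtain

$$\mu(Y_u)\le\mu(A)\,|\Gamma|\,\mu(Y_u^+). \tag{7}$$

Now integrate over $u>0$. We have $\int\mu(Y_u^+)\,du=\Lambda$, while

$$\int\mu(Y_u)\,du\ \ge\ 1-\sum_{\gamma\ne0}\mathbb E\min\{f(y),\Lambda f(y+\gamma)\}\ \ge\ 1-\sqrt\Lambda\,\eta.$$

Eq. (7) therefore yields $\mu(A)|\Gamma|\ge\Lambda^{-1}-\Lambda^{-1/2}\eta\ge\Lambda^{-1}-\eta$. ∎

## 6 Codes close to the Singleton bound

**Theorem 4 (Existence in arbitrary local dimension).** *There is an absolute constant $C$ with the following property. Let $D,d\ge2$ and $1\le n\le D^3$ be integers, and suppose that*

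$$\varepsilon=C\sqrt{\frac{d^3\log D}{\min\{n,D^{1/3}\}}}<1.$$

*Then*

$$K_{\rm pure}(n,d,D)\ge(1-\varepsilon)\,\frac{D^n}{\max\{n,D^2\}^{\,d-1}}.$$

*Proof.* Put

$$M=\max\{n,D^2\},\qquad m=\lfloor\min\{n,D^{1/3}\}\rfloor,\qquad\delta=\sqrt{30\,t\log D/m}.$$

If $C$ is large, the assumption $\varepsilon<1$ forces $D$ to be large. It also ensures $2t\le m\le D/4$ and $\delta\le1/2$.

Choose a prime $P$ with $M+5M^{9/10}\le P\le M+6M^{9/10}$. Then

$$n<P\le D^4,\qquad P\le(1+6D^{-1/5})M,$$

and Lemma 2 provides a twirl $(W_\xi)$. We identify its index set $\{0,\dots,P-1\}$ with $\mathbb F_P$.

*The unitaries.* Let $\Omega$ be the space of polynomials over $\mathbb F_P$ of degree less than $t$, so that $|\Omega|=P^t$. For $v_i\in\mathbb F_P\setminus\{0\}$ and $c_i\in\mathbb F_P$, define

$$\xi_i(\omega)=v_i\,\omega(i)+c_i,\qquad U_\omega=W_{\xi_1(\omega)}\otimes\dots\otimes W_{\xi_n(\omega)}.$$

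If $\omega$ is uniform in $\Omega$, any $t$ of the $\xi_i(\omega)$ are independent and uniform, by interpolation. Hence condition 1 of Lemma 1 holds for every choice of the $v_i$ and $c_i$. For $i>m$ we set $v_i=1$ and $c_i=0$. The first $m$ parties will be used to keep the branches apart.

*The multipliers.* The map

$$\gamma(\omega)=\big(v_i\,\omega(i)/P\big)_{i\le m}\in G$$

is an injective group homomorphism, since $m\ge t$. Let $\Gamma$ be its image.

Choose $v_1,\dots,v_m$ independently and uniformly from $\mathbb F_P\setminus\{0\}$. A nonzero $\omega$ has $\omega(i)\ne0$ for at least $m/2$ indices $i\le m$. At each of them, the mean of $\cos2\pi\gamma_i(\omega)$ is $-1/(P-1)<0$. The quantity $\eta$ of Lemma 3 therefore has mean at most

$$P^t(1+\delta^2/2)^{-m/2}\le D^{4t}e^{-\delta^2m/6}=D^{-t}.$$

Fix multipliers for which $\eta\le1/D$.

*The offsets.* Choose $c_1,\dots,c_m$ independently and uniformly. For a fixed $\omega$, the indices $\xi_1(\omega),\dots,\xi_m(\omega)$ are then independent and uniform. The probability that at least $61t$ of them are not regular is at most

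$$\big(mD^{-2/5}\big)^{61t}\le D^{-61t/15}<D^{-4t}\le P^{-t}.$$

By a union bound, we can fix offsets such that, for every $\omega$, fewer than $61t$ of these indices are not regular.

*The input space.* Apply Lemma 3 with $s=123t$. It gives a separated set $A$ with

$$\mu(A)\ge\frac{1-992\,t\delta-1/D}{P^t}.$$

By averaging over translates, we may assume that at least $\mu(A)D^m$ vectors $x\in\mathbb Z_D^m$ satisfy $x/D\in A$. Let

$$\mathcal L=\operatorname{span}\{|x\rangle:\ x/D\in A\}\otimes(\mathbb C^D)^{\otimes(n-m)}.$$

Then $\dim\mathcal L\ge\mu(A)D^n$.

*No interference.* Let $\omega\ne\omega'$, and let $E$ have weight at most $t$. Suppose that $U_\omega^\dagger EU_{\omega'}$ has a nonzero matrix element between two computational basis vectors of $\mathcal L$. Denote their first $m$ coordinates by $x$ and $x'$.

This matrix element is a product over the parties. For all but at most $t+2\cdot61t=s$ indices $i\le m$, the error acts as the identity on party $i$, and both $\xi_i(\omega)$ and $\xi_i(\omega')$ are regular. The factor at such a party is nonzero only if

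$$x_i+\lfloor D\xi_i(\omega)/P\rfloor\equiv x_i'+\lfloor D\xi_i(\omega')/P\rfloor\pmod D.$$

Divide by $D$. Both rounding errors lie in $[0,1/D)$, and the offset $c_i$ cancels. Thus $x_i/D+\gamma_i(\omega-\omega')$ is within $1/D$ of $x_i'/D$ on the circle.

It follows that $x/D+\gamma(\omega-\omega')$ is close to $x'/D$. Since $\gamma(\omega-\omega')\ne0$, this contradicts the separation of $A$. Condition 2 of Lemma 1 follows.

*The dimension.* Lemma 1 now gives a pure code of dimension at least

$$\mu(A)D^n\ge\Big(1-992\,t\delta-\frac1D-6tD^{-1/5}\Big)\frac{D^n}{M^t}.$$

Because $m\le D^{1/3}$, each subtracted term is $O\big(\sqrt{t^3\log D/m}\big)$. Their sum is at most $\varepsilon$ if $C$ is large enough. ∎

*Remark.* Let $D=2D'$ with $D'$ odd, and let $d\ge3$. By the Chinese remainder theorem, a pure stabilizer code over $\mathbb Z_D$ is the tensor product of a pure qubit code and a pure code of local dimension $D'$. The Hamming bound for the first factor and Eq. (1) for the second give

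$$K\le\frac{4^{\,d-1}}{3n+1}\,D^{\,n-2d+2}.$$

For fixed $d$ and $n=D^2$, the subspaces of Theorem 4 are thus larger than every pure stabilizer code by a factor of order at least $D^2$.

## 7 The maximal length of almost-MDS codes

Eq. (2) only says that long codes miss the Singleton bound. To locate the threshold, we need to know by how much.

**Proposition 5.** *Let $d\ge3$ and $n\ge4(d-1)^2$. Every $((n,K,d))_D$ code, pure or not, satisfies*

$$\frac K{D^{\,n-2d+2}}\le\frac{D^4}{(n-d+3)(D^2-1)}.$$

Bounds that combine the Hamming and Singleton arguments in this way are known [16, 17], and we claim no novelty for this one. Appendix A gives a short proof.

**Theorem 6 (Sharp threshold).** *Fix $d\ge3$. Let $D\to\infty$ through any sequence of integers, and let $n=n(D)\ge2d-1$. Then*

$$\frac{K(n,d,D)}{D^{\,n-2d+2}}\longrightarrow1\quad\Longleftrightarrow\quad\limsup\frac n{D^2}\le1.$$

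*If $n/\log D\to\infty$, the same equivalence holds for $K_{\rm pure}$, that is, for the largest $(d-1)$-uniform subspace.*

*Proof.* Suppose that $n\ge\lambda D^2$ along a subsequence, for some $\lambda>1$. By Proposition 5, the ratio is at most $1/\lambda+o(1)$ along it, for pure and impure codes alike.

Conversely, suppose that $\limsup n/D^2\le1$. The ratio is at most one by Eq. (1). If $n/\log D\to\infty$, Theorem 4 applies with $\varepsilon\to0$ and $\max\{n,D^2\}=(1+o(1))D^2$. This proves the claim for pure codes. It also proves the claim for general codes along those terms of the sequence with $n\ge D^{1/3}$.

For $n<D^{1/3}$, choose a prime $p\in[D-D^{0.525},D]$. A QMDS code $((n,p^{\,n-2d+2},d))_p$ exists whenever $3\le n\le p$ and $d\le n/2+1$ [3]. Embed $\mathbb C^p$ into $\mathbb C^D$ at each party. Errors compress to errors on the same parties, so the distance is preserved. The ratio is at least $(p/D)^n\ge1-nD^{-0.475}$, which tends to one. ∎

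The same construction determines exactly how many whole qudits can be encoded just beyond the bound of Huber and Grassl.

**Corollary 7.** *Fix $d\ge3$, let $D$ be sufficiently large, and suppose that*

$$D^2+d-2<n\le\tfrac12D^{\,2+1/(d-1)}.$$

*The largest integer $k$ for which an $((n,D^k,d))_D$ code exists is $k=n-2d+1$. It is attained by a pure code.*

*Proof.* Eqs. (1) and (2) exclude every larger $k$. Since $n^t\le2^{-t}D^{2t+1}$, Theorem 4 gives a pure code of dimension at least $(1-o(1))2^tD^{\,n-2t-1}\ge D^{\,n-2d+1}$. Any subspace of it is again a pure code. ∎

## 8 Shadow bounds

The second tool of [1] is Rains' family of shadow inequalities [18]. For QMDS parameters with $k=n-2d+2\ge0$ and $2\alpha=n+k$, they read

$$\sigma_n(T)=\sum_{S\subseteq\{1,\dots,n\}}(-1)^{|S\cap T|}\,D^{-\min\{|S|,\,2\alpha-|S|\}}\ge0$$

for all $T\subseteq\{1,\dots,n\}$; compare [1, Corollary 11]. Huber and Grassl observed that these inequalities did not appear to improve on Eq. (2) for $D>5$. This can be proved for all lengths and distances.

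**Proposition 8.** *If $D\ge6$, then $\sigma_n(T)\ge0$ for all QMDS parameters and all $T$.*

*Proof.* Keep $\alpha$ fixed. Averaging $\sigma_{2\alpha}(T\cup T')$ over all $T'\subseteq\{n+1,\dots,2\alpha\}$ gives $\sigma_n(T)$. It therefore suffices to treat $n=2\alpha$. In that case the power of $D$ in the sum is $D^{-\alpha}D^{|x|}$, where $x=|S|-\alpha$.

If $j=|T|$ is odd, the terms for $S$ and its complement cancel. If $j$ is even, write $D^{|x|}=D^x+D^{-x}-D^{-|x|}$. The first two terms give equal sums, by complementation. The third gives a sum of absolute value at most $4^\alpha$. Hence

$$D^\alpha\sigma_{2\alpha}(T)\ge2D^\alpha\Big(1-\frac1D\Big)^j\Big(1+\frac1D\Big)^{2\alpha-j}-4^\alpha\ge2\Big(\frac{(D-1)^2}D\Big)^\alpha-4^\alpha.$$

This is positive, since $(D-1)^2>4D$ for $D\ge6$. ∎

## 9 Conclusions

At fixed distance and large local dimension, the length $D^2$ found by Huber and Grassl marks the true limit for approaching the quantum Singleton bound. Up to a factor $1-o(1)$ in the code dimension, the factorization of $D$ plays no role. The codes still draw on a classical MDS code, but its alphabet is a prime field unrelated to the factors of $D$, and it need not be self-orthogonal.

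The result has limits. The constant in Theorem 4 is large, so it adds no entries to the tables of [1]. We have not obtained purity for lengths $n=O(\log D)$. If $n/D^2\to\lambda>1$, Theorem 4 and Proposition 5 only place the attainable fraction of the Singleton bound between $\lambda^{-(d-1)}$ and $\lambda^{-1}$. Above all, the construction discards a thin boundary layer in Lemma 3 and uses a field slightly larger than $D^2$, so it produces no exact QMDS codes.

**Research Problem.** For fixed $d\ge3$, do QMDS codes of length $(1-o(1))D^2$ exist in every large local dimension $D$?

By Theorem 6, a negative answer would have to rest on an obstruction that disappears when a vanishing fraction of the code dimension is given up.

## Appendix A: Proof of Proposition 5

Put $q=D^2$ and $N=D^n/K$, and let $\rho$ be the maximally mixed state on the code. Take a product error basis whose local elements include the identity and satisfy $\operatorname{tr}(e_a^\dagger e_b)=D\delta_{ab}$. Let $\mathcal A_U$ be the sum of $|\operatorname{tr}(E\rho)|^2$ over its elements with support exactly $U$. Then $\mathcal A_\emptyset=1$, and

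$$a(S):=\sum_{U\subseteq S}\mathcal A_U=D^{|S|}\operatorname{tr}\rho_S^2.$$

For $|T|\le t$, a reference system purifying $\rho$ is uncorrelated with $T$. Thus $\operatorname{tr}\rho_{T^c}^2=\operatorname{tr}\rho_T^2/K$, or equivalently

$$a(T^c)=Nq^{-|T|}a(T). \tag{8}$$

Set $n'=n-t+2$ and $c=n'/q$. Let $\Phi$ be the average, over all sets $S$ of size $n'$, of

$$\sum_{U\subseteq S}\mathcal A_U\,\big(|S\setminus U|-c\big)^2.$$

We bound $\Phi$ from both sides in terms of $\Sigma=\sum_{1\le|U|\le t}\mathcal A_U$.

*Upper bound.* Write $\bar a_j$ for the average of $a$ over sets of size $j$. The identity $(z-c)^2=z(z-1)+(1-2c)z+c^2$ shows that

$$\Phi=n'(n'-1)\,\bar a_{n-t}+(1-2c)\,n'\,\bar a_{n-t+1}+c^2\,\bar a_{n-t+2}.$$

Applying Eq. (8) gives

$$\Phi=Nq^{2-t}\Big[c^2(\bar a_t-2\bar a_{t-1}+\bar a_{t-2})+c\,\bar a_{t-1}-\frac cq\,\bar a_t\Big].$$

A term $\mathcal A_U$ with $|U|=w$ enters $\bar a_j$ with coefficient $\binom jw/\binom nw$. In the bracket, $\mathcal A_\emptyset$ therefore has coefficient $c(1-1/q)$. For $1\le w\le t$, the coefficient is at most

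$$\frac{c^2\binom{t-2}{w-2}+c\binom{t-1}w}{\binom nw}\le c^2\frac{t^2}{n^2}+c\,\frac tn\le\frac{3c}{16}\le\frac c4\Big(1-\frac1q\Big).$$

Here $\binom{t-2}{-1}=0$, and we used $c\le n/q$, $n\ge4t^2$, $t\ge2$ and $q\ge4$. Thus

$$\Phi\le Nq^{2-t}\,c\,(1-1/q)\,(1+\Sigma/4).$$

*Lower bound.* Discard the terms with $|U|>t$. The empty set contributes $(n'-c)^2$. A set $U$ with $1\le|U|\le t$ lies in a random $S$ with probability at least $1-t^2/n\ge3/4$. Since $n'-c\ge\frac34n'\ge5t$, we then have $|S\setminus U|-c\ge\frac45(n'-c)$. As $\frac34\cdot\frac{16}{25}>\frac14$, it follows that

$$\Phi\ge(n'-c)^2\,(1+\Sigma/4).$$

Comparing the two bounds yields $N\ge q^{t-2}\,n'(q-1)$, which is the claim. ∎
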